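\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\df{\mathcal{D}}
\def\G{\mathcal{G}}
\def\dto{\stackrel{d}{\to}}
\def\pto{\stackrel{p}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf A Short Proof of Validity for Permutation Testing with Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Coleman, Peng and Mentch test the significance of features in a random forest by exchanging trees between two forests. Their main theorem says that this test is asymptotically valid when the forests have equal expected test error. Their argument passes through exchangeable sequences, the delta method and the general permutation theory of Chung and Romano. We give a short proof from the weak law of large numbers and Lindeberg's theorem. It rests on two observations: the difference in mean squared errors is exactly linear in the assignment of trees to forests, and a random assignment is a random pairing followed by independent coin flips. The proof needs only second moments, and it determines exactly when the theorem is true. In particular, the theorem holds for all test responses outside one hyperplane. On that hyperplane the printed statement can fail. We give an example with limiting Type I error $1/2$, and a small change to the test that corrects it.
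\end{abstract}

\section{Introduction}\label{sec:intro}

Random forests \citep{Breiman2001} are widely used in scientific work, where one often wants to know whether a given feature improves prediction. \citet{CPM}, henceforth CPM, proposed an inexpensive way to find out. One forest is grown on the original data and another on data in which the feature has been muted. The difference in their mean squared errors (MSEs) on a test set is then compared with the differences obtained by shuffling trees between the forests. The main result of CPM is their Theorem 4 (we refer throughout to the arXiv version). It asserts that if the expected MSEs agree, then the permutation and sampling distributions have the same normal limit, so that the test asymptotically attains its nominal level.

Our aim is an elementary and self-contained proof of this result. One qualification is unavoidable: as a statement about \emph{every} fixed test set, it is false. We therefore compute both limits for every test set, which gives a necessary and sufficient condition for them to agree. The full conclusion of CPM follows for all vectors of test responses outside a single hyperplane, and hence almost surely when the regression errors have a density.

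\subsection{Permutation Tests}

The usual route to the limit of a permutation distribution is the criterion of \citet{Hoeffding1952}, which asks for the joint limit of the statistic under two independent permutations; see \citet{KimKim2026} for a recent use. \citet{Romano1990} showed that the permutation test for equality of two means is asymptotically valid when the sample sizes are equal, even if the variances differ. \citet{Chung2013} treat general asymptotically linear statistics by combining Hoeffding's criterion with a coupling construction and a contiguity argument. Linear statistics can also be handled by a combinatorial central limit theorem \citep{Hajek1961}.

None of these results is assumed here. We prove the triangular-array form of Romano's result that we need by pairing the observations and swapping each pair at random. This device is used for concentration inequalities by \citet[Section 6]{KBW2022}, who trace it to the symmetrization of \citet{Dumbgen1998}. It is especially effective in our setting because, under the null hypothesis, every pairing gives the same limiting variance.

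\subsection{Related Work on Random Forests}

Central limit theorems for subsampled forests were proved by \citet{Mentch2016} and \citet{Wager2018}. Tests built directly on them require a costly variance estimate, which the CPM test avoids. The only earlier validity argument for that test known to us is the original one. It passes to a limiting iid sequence of trees using exchangeability \citep{Aldous1985}, linearizes the MSE by the delta method, recenters it with a moment expansion \citep{Oehlert1992}, and applies Theorem 2.1 of \citet{Chung2013}, first at one test point and then at several.

We keep one idea from that argument, namely that small subsamples are disjoint with high probability, and we prove the version that we use. The remaining steps are replaced by the factorization of a difference of squares and by the pairing argument. All test set sizes are treated at once.

Section~\ref{sec:meth} describes the test and Section~\ref{sec:theory} establishes its validity. Section~\ref{sec:except} examines the exceptional test sets and is not needed for the proof. The two lemmas are proved in Appendix~\ref{appdx:proofs}.

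\section{Overview of the Testing Procedure}\label{sec:meth}

Let $\df_n=\{Z_1,\dots,Z_n\}$ consist of iid rows, each holding covariates, a response and any auxiliary noise used for muting. The muted dataset $\df_n^\pi$ has rows
\[
Z_j^\pi=h\big(Z_j,Z_{\pi_1(j)},\dots,Z_{\pi_q(j)}\big),
\]
where $h$ is measurable, $q\ge0$ is fixed, and $\pi_1,\dots,\pi_q$ are independent uniform permutations of $\{1,\dots,n\}$. This covers all the schemes in CPM. Dropping the features or replacing them by knockoffs has $q=0$, shuffling them jointly has $q=1$, and shuffling them separately uses one permutation per feature.

Trees $T_1,\dots,T_B$ are grown on $\df_n$ and trees $T_{B+1},\dots,T_{2B}$ on $\df_n^\pi$, where $B=B_n$. Each tree is computed from its own iid random seed and its own subsample of $k=k_n$ rows, drawn uniformly without replacement. The rule for doing so is the same within a forest, may depend on $n$, and is otherwise any measurable map. The rows, permutations, subsample indices and seeds are mutually independent.

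Fix a test set $(\bm x_1,y_1),\dots,(\bm x_{N_t},y_{N_t})$ with response vector $\bm y$, and define the scaled residuals
\[
W_i=\frac{1}{\sqrt{N_t}}\big(T_i(\bm x_\ell)-y_\ell\big)_{\ell=1}^{N_t},\qquad
\bar U=\frac1B\sum_{i=1}^BW_i,\qquad \bar V=\frac1B\sum_{i=1}^BW_{B+i}.
\]
The two forests have MSEs $\|\bar U\|^2$ and $\|\bar V\|^2$. The statistic and the null hypothesis are
\[
\hat\Delta=\|\bar U\|^2-\|\bar V\|^2,\qquad H_0:\ \E\hat\Delta=0 .
\]
Limits are taken as $n\to\infty$, and $H_0$ is understood to hold for all large $n$.

\subsection{Exchanging Trees}

Let $\G$ be the group of permutations of $\{1,\dots,2B\}$. For $g\in\G$, let $\bar U_g$, $\bar V_g$ and $\hat\Delta_g$ be the quantities above computed from $W_{g(1)},\dots,W_{g(2B)}$. The permutation distribution function and the p-value are
\[
\hat J(t)=\frac1{|\G|}\sum_{g\in\G}I\big(\sqrt B\hat\Delta_g\le t\big),\qquad p=\hat J\big(\sqrt B\hat\Delta\big),
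\]
and the test rejects when $p\le\alpha$. Algorithm 1 of CPM draws $N_0$ independent uniform elements $g_r$ of $\G$ and reports $\tilde p=\tilde J(\sqrt B\hat\Delta)$, where
\[
\tilde J(t)=\frac{1+\#\{r:\sqrt B\hat\Delta_{g_r}\le t\}}{N_0+1}.
\]

\section{Theoretical Justification}\label{sec:theory}

We reduce to independent trees in Section~\ref{subsec:trees}, find the sampling distribution in Section~\ref{subsec:mse}, and find the permutation distribution in Section~\ref{subsec:perm}. Write $\Phi_v$ for the distribution function of $\mathcal N(0,v^2)$, a point mass when $v=0$, and put $\Phi=\Phi_1$ and $z_\alpha=\Phi^{-1}(\alpha)$. We use two textbook facts about arrays $X_{n,i}$ whose entries are independent for each $n$.

\emph{Weak law.} If the family $\{X_{n,i}:n\ge1,\ i\le B\}$ is uniformly integrable and $B\to\infty$, then $B^{-1}\sum_i(X_{n,i}-\E X_{n,i})\pto0$ and $B^{-1}\max_i|X_{n,i}|\pto0$. (Truncate and use Chebyshev's inequality for the first claim, and use a union bound for the second.)

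\emph{Lindeberg's theorem.} If $\E X_{n,i}=0$, $\sum_i\E X_{n,i}^2\to v^2\ge0$, and $\sum_i\E[X_{n,i}^2I(|X_{n,i}|>\delta)]\to0$ for every $\delta>0$, then $\sum_iX_{n,i}\dto\mathcal N(0,v^2)$.

\subsection{Asymptotic Behavior of Trees}\label{subsec:trees}

\begin{condition}\label{cond:limit}
There are random vectors $U,V$ such that $W_1\dto U$ and $W_{B+1}\dto V$, and the sequences $\|W_1\|^2$ and $\|W_{B+1}\|^2$ are uniformly integrable.
\end{condition}

\begin{condition}\label{cond:rate}
$B\to\infty$ and $\binom B2\log\big[\binom{n-k}{k}\big/\binom nk\big]\to0$.
\end{condition}

Let $a,b$ be the means of $U,V$, and let $\Sigma,\Sigma^\pi$ be their covariance matrices.

\begin{remark}
The weak limits and Condition~\ref{cond:rate} are hypotheses of CPM's Lemma 1. Uniform integrability replaces the third moment assumption of their Lemma 3, which is written with $n$ suppressed. It follows from that assumption when the bound is uniform in $n$. It also holds under any other reading that makes their lemma true. Indeed, for squared error that lemma says that $B$ times the variance of a forest prediction tends to the variance of the limiting tree. Trees within a forest are conditionally iid, so this product is at least the variance of one tree. Together with weak convergence, this forces the second moments to converge.
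\end{remark}

\begin{lemma}\label{lem:trees}
Under Conditions~\ref{cond:limit} and~\ref{cond:rate} there are events $A=A_n$ with $P(A)\to1$ such that, given $A$, the $W_i$ are independent, are identically distributed within each forest, and satisfy Condition~\ref{cond:limit} with the same limits. The means $a_n=\E(W_1\mid A)$ and $b_n=\E(W_{B+1}\mid A)$ satisfy
\[
\E\hat\Delta=\|a_n\|^2-\|b_n\|^2+O(1/B).
\]
\end{lemma}

Here $A$ is simply the event that no row of the data is read twice. By uniform integrability, $a_n\to a$, $b_n\to b$, and the conditional covariance matrices tend to $\Sigma$ and $\Sigma^\pi$. The null hypothesis therefore gives
\begin{equation}\label{eqn:null}
\sqrt B\big(\|a_n\|^2-\|b_n\|^2\big)\to0,\qquad\text{and so}\qquad\|a\|=\|b\|.
\end{equation}
This is our only use of $H_0$. Conditioning on $A$ changes any probability by at most $P(A^c)$, so in the proofs of this section \emph{we work conditionally on $A$}. In particular, $\|\bar U-a_n\|^2$ and $\|\bar V-b_n\|^2$ are $O_P(1/B)$.

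\subsection{Asymptotic Distribution of the MSE Difference}\label{subsec:mse}

\begin{prop}\label{prop:mse}
Under Conditions~\ref{cond:limit} and~\ref{cond:rate} and $H_0$,
\[
\sqrt B\hat\Delta\dto\mathcal N(0,\tau^2),\qquad\text{where}\quad\tau^2=4a^T\Sigma a+4b^T\Sigma^\pi b .
\]
\end{prop}

\begin{proof}
Expand $\|\bar U\|^2=\|a_n\|^2+2\ip{a_n}{\bar U-a_n}+\|\bar U-a_n\|^2$, and likewise $\|\bar V\|^2$. By \eqref{eqn:null},
\[
\sqrt B\hat\Delta=\frac{2}{\sqrt B}\sum_{i=1}^B\big[\ip{a_n}{W_i-a_n}-\ip{b_n}{W_{B+i}-b_n}\big]+o_P(1).
\]
The bracketed terms are independent and centered, their squares are uniformly integrable, and their common variance tends to $\tau^2/4$. Lindeberg's theorem applies.
\end{proof}

In the notation of CPM, $\tau^2=\Var(\bar T_i)+\Var(\bar T_i^\pi)$, the sampling variance derived in their Section 3.3. (Their Theorem 4 points to a display for only the first of these two terms.)

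\subsection{Extension to Permutation Tests}\label{subsec:perm}

Exchanging trees does not change the sum of the two forests: $\bar U_g+\bar V_g=\bar U+\bar V$. Factoring $\hat\Delta_g=\ip{\bar U_g+\bar V_g}{\bar U_g-\bar V_g}$ therefore gives the exact identity
\begin{equation}\label{eqn:linear}
\sqrt B\hat\Delta_g=\frac1{\sqrt B}\sum_{i=1}^B\big(\hat s_{g(i)}-\hat s_{g(B+i)}\big),\qquad \hat s_i=\ip{\bar U+\bar V}{W_i}.
\end{equation}
Whatever the size of the test set, the procedure is a permutation test for a difference of means of $2B$ real scores. The next lemma handles such tests.

\begin{lemma}\label{lem:pair}
Let $B\to\infty$. For each $n$ let $s_1,\dots,s_{2B}$ be independent, with squares that are uniformly integrable over $i$ and $n$, and let $\hat s_1,\dots,\hat s_{2B}$ be any random variables. Suppose that
\[
\max_{i,j}|\E s_i-\E s_j|\to0,\qquad\frac1B\sum_{i=1}^{2B}\Var(s_i)\to v^2,\qquad\frac1B\sum_{i=1}^{2B}(\hat s_i-s_i)^2\pto0 .
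\]
Then, at each continuity point $t$ of $\Phi_v$, the proportion of $g\in\G$ with $B^{-1/2}\sum_{i\le B}(\hat s_{g(i)}-\hat s_{g(B+i)})\le t$ tends to $\Phi_v(t)$ in probability.
\end{lemma}

\begin{theorem}\label{thm:limit}
Fix any test set, assume Conditions~\ref{cond:limit} and~\ref{cond:rate} and $H_0$, and put
\[
\rho^2=(a+b)^T(\Sigma+\Sigma^\pi)(a+b).
\]
Then $\hat J(t)\pto\Phi_\rho(t)$ at every continuity point of $\Phi_\rho$. Thus the permutation and sampling distributions have the same limit if and only if $\rho=\tau$. If $\tau>0$, then for every $\alpha\in(0,1)$,
\[
P(p\le\alpha)\to\Phi(\rho z_\alpha/\tau),
\]
and the same is true of $\tilde p$ when $N_0\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pair} to \eqref{eqn:linear} with $s_i=\ip{a+b}{W_i}$. The difference between the mean scores in the two forests tends to $\ip{a+b}{a-b}=\|a\|^2-\|b\|^2=0$. Also $B^{-1}\sum_i\Var(s_i)\to\rho^2$, and
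\[
\frac1B\sum_i(\hat s_i-s_i)^2\le\|\bar U+\bar V-a-b\|^2\cdot\frac1B\sum_i\|W_i\|^2=o_P(1)\,O_P(1).
\]
This proves the claim about $\hat J$.

Now take any $t_-<\rho z_\alpha<t_+$. With probability tending to one, $\hat J(t_-)<\alpha<\hat J(t_+)$. In that case the test rejects if $\sqrt B\hat\Delta\le t_-$ and does not reject if $\sqrt B\hat\Delta\ge t_+$. Apply Proposition~\ref{prop:mse} and let $t_\pm\to\rho z_\alpha$. The same reasoning covers $\tilde p$, since $\tilde J$ is nondecreasing and $\tilde J(t)-\hat J(t)\pto0$ by Chebyshev's inequality.
\end{proof}

Clearly $\rho=\tau$ when $a=b$, even if the two kinds of tree have different distributions. For almost every $\bm y$, this is the only way in which $H_0$ can hold. We thus arrive at Theorem 4 of CPM, whose case $N_t=1$ is their Theorem 3. They assume that the limiting tree has positive variance at each test point, which implies $\Sigma\ne0$.

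\begin{theorem}\label{thm:main}
Fix the test locations, and assume Conditions~\ref{cond:limit} and~\ref{cond:rate} and $\Sigma\neq0$. There is an affine hyperplane $\mathcal H\subset\mathbb R^{N_t}$ such that, for every $\bm y\notin\mathcal H$, the hypothesis $H_0$ implies that $\tau>0$ and
\[
\sqrt B\hat\Delta\dto\mathcal N(0,\tau^2),\qquad\sup_t\big|\hat J(t)-\Phi(t/\tau)\big|\pto0,\qquad P(p\le\alpha)\to\alpha .
\]
\end{theorem}

\begin{proof}
Write $a=(\mu-\bm y)/\sqrt{N_t}$ and $b=(\mu^\pi-\bm y)/\sqrt{N_t}$. The limiting mean predictions $\mu,\mu^\pi$ and the matrices $\Sigma,\Sigma^\pi$ do not depend on $\bm y$. If $\mu\ne\mu^\pi$, let $\mathcal H$ be the set of points equidistant from them; by \eqref{eqn:null}, $H_0$ cannot hold off $\mathcal H$. If $\mu=\mu^\pi$, then $\rho=\tau$ for every $\bm y$, and $\tau>0$ unless $\Sigma(\mu-\bm y)=0$. Let $\mathcal H$ be a hyperplane containing that proper affine subspace, and apply Proposition~\ref{prop:mse} and Theorem~\ref{thm:limit}. The convergence of $\hat J$ is uniform because $\hat J$ is a distribution function and its limit is continuous.
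\end{proof}

CPM also set aside a null set of responses, in the discussion following their Lemma 3, in order to keep the limiting variance positive. The next section shows that positive variance alone is not enough.

\section{The Exceptional Test Sets}\label{sec:except}

\textbf{A counterexample:} Let there be one covariate $X\sim\text{Bernoulli}(1/2)$, and let $Y=4X-1+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$. Mute $X$ by its knockoff, an independent copy $X^\pi$. Take $k=1$ and $B=\lceil n^{1/3}\rceil$, so that Condition~\ref{cond:rate} holds. Each tree splits between covariate values $0$ and $1$, and predicts the average response in a leaf, or $0$ if the leaf is empty. Use the single test point $(x,y)=(1,1)$.

For every $n$, the residuals of the two kinds of tree are distributed as $XY-1$ and $X^\pi Y-1$, which have moments of all orders. Since
\[
\E(XY)=\tfrac32,\qquad\E[(XY)^2]=5,\qquad\E(X^\pi Y)=\tfrac12,\qquad\E[(X^\pi Y)^2]=3,
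\]
we have $a=\frac12$, $b=-\frac12$ and $\Sigma=\Sigma^\pi=\frac{11}4$. Two trees in one forest draw the same row with probability $1/n$ and are otherwise independent. Both forests therefore have expected MSE
\[
\frac14+\frac{11}4\left(\frac1B+\frac{B-1}{Bn}\right).
\]
So $H_0$ holds exactly for every $n$, as do all the hypotheses of CPM's Theorems 3 and 4. Yet $\tau^2=11/2$ and $\rho=0$. By Theorem~\ref{thm:limit}, the rejection probability tends to $1/2$ at every nominal level.

The discrepancy comes from one step in the original argument. Theorem 2.1 of \citet{Chung2013} linearizes the statistic at the \emph{mixture} of the two distributions, where the gradient of the MSE is $a+b$. CPM use instead the gradients $2a$ and $2b$ of the separate forests.

\textbf{A correction:} The variance claimed by CPM is the right one if each forest is linearized \emph{before} the shuffling. Define
\begin{equation}\label{eqn:scores}
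\hat s_i=2\ip{\bar U}{W_i}-\|\bar U\|^2,\qquad\hat s_{B+i}=2\ip{\bar V}{W_{B+i}}-\|\bar V\|^2\qquad(i\le B).
\end{equation}
These are plug-in versions of CPM's variables $\bar T_i$ and $\bar T_i^\pi$, shifted so that each group averages to the MSE of its forest. The observed difference of means is thus still $\hat\Delta$, and no further trees are needed.

\begin{corollary}\label{cor:fix}
Fix any test set and assume Conditions~\ref{cond:limit} and~\ref{cond:rate} and $H_0$. If the scores \eqref{eqn:scores} are permuted in place of those in \eqref{eqn:linear}, then the permutation and sampling distributions both converge to $\mathcal N(0,\tau^2)$. When $\tau>0$, the rejection probability tends to $\alpha$.
\end{corollary}

\begin{proof}
Work given $A$, and define $s_i$ by replacing $\bar U,\bar V$ with $a,b$ in \eqref{eqn:scores}. The means tend to $\|a\|^2=\|b\|^2$, and $B^{-1}\sum_i\Var(s_i)\to\tau^2$. Moreover $|\hat s_i-s_i|\le o_P(1)(1+\|W_i\|)$, with the same $o_P(1)$ for all $i$. Lemma~\ref{lem:pair} applies with $v=\tau$, and the level follows as in Theorem~\ref{thm:limit}.
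\end{proof}

\section{Discussion}\label{sec:discus}

The proof is short because the two forests have the same size. This makes $\bar U+\bar V$ invariant under shuffling, so the permuted statistic has no remainder term. It also allows the trees to be paired off, so a shuffle becomes a sequence of independent coin flips. No property specific to trees is used, and the results apply to any subsampled ensemble satisfying the two conditions.

We have kept the growth condition of CPM, which requires $Bk=o(\sqrt n)$. Forests used in practice are often much larger. Their subsamples overlap, and our results make no claim about that regime.

\appendix

\section{Proofs of Technical Results}\label{appdx:proofs}

We recall each lemma before proving it.

\textbf{Lemma~\ref{lem:trees}.} \textit{Under Conditions~\ref{cond:limit} and~\ref{cond:rate}, there are events $A$ with $P(A)\to1$ given which the $W_i$ are independent, are identically distributed within each forest, and satisfy Condition~\ref{cond:limit} with the same limits. Their conditional means satisfy $\E\hat\Delta=\|a_n\|^2-\|b_n\|^2+O(1/B)$.}

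\begin{proof}
Since $\binom{n-k}k/\binom nk\le(1-k/n)^k\le e^{-k^2/n}$, Condition~\ref{cond:rate} gives $B^2k^2/n\to0$.

For each tree, list the indices of the rows that it reads: first the indices $j$ of its subsample and then, for a muted tree, all the $\pi_r(j)$. Condition on the lists of any $m-1$ trees, where $m\le2B$, and reveal the list of another tree one entry at a time. Until this list repeats an index already seen, each entry is uniform on a set of at least $n-mk$ indices. (If $j$ is new, then $\pi_r(j)$ has not yet been revealed.) Each list has at most $(q+1)k$ entries, so the conditional probability of a repeat is at most
\begin{equation}\label{eqn:repeat}
\frac{m(q+1)^2k^2}{n-mk}=O(mk^2/n).
\end{equation}
Let $A$ be the event that no index occurs twice among all $2B$ lists. Summing \eqref{eqn:repeat} over $m$ gives $P(A^c)=O(B^2k^2/n)\to0$.

The lists are independent of the rows and seeds. Given the lists of any collection of trees, with no repeated index, those trees are functions of distinct iid rows and independent seeds. They are then independent, and the law of each depends only on its forest. In particular this is true given $A$. Condition~\ref{cond:limit} survives the conditioning because $P(A)\to1$ and $P(\,\cdot\mid A)\le P(\cdot)/P(A)$.

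Finally, take two muted trees $i\ne j$. Let $C_i$ be the event that list $i$ contains an index twice or shares one with list $j$, and define $C_j$ symmetrically. Since $W_j$ is determined by list $j$, the rows and the seeds, \eqref{eqn:repeat} with $m=2$ bounds $P(C_i\mid W_j)$ by a constant that is $o(B^{-2})$. By the Cauchy--Schwarz inequality,
\[
\E\big[|\ip{W_i}{W_j}|\,I(C_i)\big]\le\big(\E\|W_i\|^2\big)^{1/2}\big(\E[\|W_j\|^2I(C_i)]\big)^{1/2}=o(1/B),
\]
and likewise for $C_j$. Given that neither event occurs, $W_i$ and $W_j$ are independent with mean $b_n$, which is bounded. Hence $\E\ip{W_i}{W_j}=\|b_n\|^2+o(1/B)$, and
\[
\E\|\bar V\|^2=\frac1B\E\|W_i\|^2+\frac{B-1}B\E\ip{W_i}{W_j}=\|b_n\|^2+O(1/B).
\]
The same argument gives $\E\|\bar U\|^2=\|a_n\|^2+O(1/B)$.
\end{proof}

\textbf{Lemma~\ref{lem:pair}.} \textit{Let $B\to\infty$ and let $s_1,\dots,s_{2B}$ be independent with uniformly integrable squares. Suppose that $\max_{i,j}|\E s_i-\E s_j|\to0$, $B^{-1}\sum_i\Var(s_i)\to v^2$ and $B^{-1}\sum_i(\hat s_i-s_i)^2\pto0$. Then, at each continuity point $t$ of $\Phi_v$, the proportion of $g\in\G$ with $B^{-1/2}\sum_{i\le B}(\hat s_{g(i)}-\hat s_{g(B+i)})\le t$ tends to $\Phi_v(t)$ in probability.}

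\begin{proof}
Fix an arbitrary nonrandom sequence $g=g_n\in\G$. For $i\le B$ put $d_i=s_{g(i)}-s_{g(B+i)}$ and $\hat d_i=\hat s_{g(i)}-\hat s_{g(B+i)}$. The $d_i$ are independent, their squares are uniformly integrable, and $\max_i|\E d_i|\to0$. Each score belongs to exactly one pair, so $B^{-1}\sum_i\E d_i^2\to v^2$ whatever the pairing. The weak law gives
\[
\frac1B\sum_id_i^2\pto v^2,\qquad\frac1B\max_id_i^2\pto0 .
\]
The same limits hold for $\hat d_i$ by the triangle inequality, since $\sum_i(\hat d_i-d_i)^2\le2\sum_i(\hat s_i-s_i)^2=o_P(B)$.

Let $\varepsilon_1,\dots,\varepsilon_B$ be independent fair signs, independent of the scores, and put
\[
F_g(t)=P\Big(\frac1{\sqrt B}\sum_{i=1}^B\varepsilon_i\hat d_i\le t\ \Big|\ \hat s_1,\dots,\hat s_{2B}\Big).
\]
Lindeberg's theorem applies to the signs along any subsequence on which the two limits for $\hat d_i$ hold almost surely. Hence $F_g(t)\to\Phi_v(t)$ in probability, and also in mean because $0\le F_g\le1$. The sequence $g_n$ was arbitrary, so
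\[
\max_{g\in\G}\E\big|F_g(t)-\Phi_v(t)\big|\to0 .
\]
For fixed signs, swapping $g(i)$ with $g(B+i)$ whenever $\varepsilon_i=-1$ is a bijection of $\G$. The proportion in the lemma therefore equals $|\G|^{-1}\sum_gF_g(t)$, which tends to $\Phi_v(t)$ in mean by the last display.
\end{proof}

\end{document}
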